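# Optimal Matrix Weights for Two-Level Multigrid Reduction in Time

Claude

*Autonomous unpublished manuscript*

**Summary.** The known convergence bound for two-level multigrid reduction in time (MGRIT) with weighted relaxation assumes strictly stable, simultaneously diagonalizable propagators. It depends on a scalar weight and can exceed one for every value of that weight. Under the same assumptions, we show that an explicit matrix weight lowers the bound to $\max|\lambda||\lambda-\mu|/|1-\lambda\bar\mu|$, which is always below one. Here $\lambda$ and $\mu$ are paired eigenvalues of the fine and coarse propagators over one coarse step. On long time grids, no time-independent weights that are diagonal in the eigenvector basis do better with the same number of sweeps, even with Krylov acceleration. A variant converges for all strictly contractive fine propagators, possibly nonlinear and time-dependent, and all strictly contractive linear coarse propagators. For Radau IIA of any order $p$, with coarsening factor $m$, its worst-case factor over invertible accretive matrices is exactly $(m^p-1)/(m^p+1)$. The weight requires an additional spatial solve on each coarse interval, and these solves run in parallel.

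**Keywords:** parallel-in-time, multigrid-reduction-in-time, weighted relaxation, pseudo-hyperbolic distance, Radau IIA

## 1 Introduction

Once the spatial parallelism of a simulation is exhausted, additional processors help only if several time steps can be computed together. Parareal [2] and MGRIT [3] achieve this by alternating parallel fine time-stepping with a cheap sequential correction on a coarse grid.

Their unweighted two-level theory is well developed [4–7]. Let $\Lambda$ be the fine propagator over one coarse interval and $\Psi$ the coarse propagator, with paired eigenvalues $\lambda_\gamma$ and $\mu_\gamma$. With FCF-relaxation, the convergence factor on long time grids is $\max_\gamma|\lambda_\gamma||\lambda_\gamma-\mu_\gamma|/(1-|\mu_\gamma|)$. This exceeds one for many A-stable schemes and for many imaginary spatial eigenvalues [8].

Sugiyama, Schroder, Southworth and Friedhoff [1] introduced a scalar weight $\omega$ into the C-relaxation. Their main theorem assumes a common eigenvector basis $U$ and $|\lambda_\gamma|,|\mu_\gamma|<1$. It bounds the error propagator, in the norm induced by $U$, by

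$$
\|E\|_U\le\max_\gamma\max_{|w|=1}\frac{|\lambda_\gamma-\mu_\gamma|}{|1-\mu_\gamma w|}\,|1-\omega+\omega\lambda_\gamma w|. \tag{1}
$$

(Our $\lambda_\gamma$ is their $\lambda_\gamma^m$.) They choose weights by numerical search and observe that weighting sometimes restores convergence, including for a third-order scheme on the imaginary axis. Other remedies change the coarse propagator, by correcting its truncation error [9], multiplying it by scalar or matrix weights [10], or optimizing its coefficients [11].

In this work both propagators stay fixed, and we determine what relaxation weights can achieve. Section 2 gives the optimal weight under the assumptions of (1), with a matching lower bound. It then replaces the eigenvector assumption by contractivity, for a variant of the relaxation. Section 3 considers an A-stable Runge–Kutta scheme used on both levels. It decides when weighting gives uniform convergence for sectorial matrices and, for strictly dissipative schemes, for invertible accretive matrices. Section 4 compares scalar weights with the optimum.

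The function theory we use is classical. The lower bound rests on the Blaschke product formula for rational least-squares approximation [12]. The matrix estimates use Potapov's Möbius maps [13, 14] and unitary dilations [15].

## 2 MGRIT and matrix-weighted Jacobi relaxation

### 2.1 Two-level MGRIT method

Let $\Phi$ be the fine time-stepping matrix and $m$ the coarsening factor, so that $\Lambda=\Phi^m$. An F-relaxation fills in each coarse interval by time-stepping from its left endpoint. As in [1], it therefore suffices to follow the C-points, where the equations are

$$
u_0=g_0,\qquad u_j=\Lambda u_{j-1}+g_j,\quad j=1,\dots,N.
$$

Write these as $Au=g$, with $A=I-S\otimes\Lambda$ and $S$ the lower shift matrix. Put $B=I-S\otimes\Psi$ and $r=g-Au$. For a spatial matrix $W$, we consider three operations:

- a *forward sweep*, $u_j\leftarrow u_j+Wr_j$ for $j=0,\dots,N$;
- a *backward sweep*, $u_{j-1}\leftarrow u_{j-1}+Wr_j$ for $j=1,\dots,N$;
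- a *correction*, $u\leftarrow u+WB^{-1}r$, where $W=I$ unless stated otherwise.

Both sweeps are parallel in $j$. An iteration with $\nu$ forward sweeps and one correction has the error propagator

$$
E=(I-B^{-1}A)(I-W_\nu A)\cdots(I-W_1A). \tag{2}
$$

Weighted FCF-relaxation in [1] is the case $\nu=1$, $W_1=\omega I$.

Since $E$ is nilpotent, useful estimates must be uniform in $N$. The *factor* of an iteration is the infimum of all $\rho$ for which $\|e^{(k)}\|\le C\rho^k\|e^{(0)}\|$ holds with $C$ independent of $N$, $k$ and the initial error. Here $e^{(k)}$ is the error after $k$ iterations, and $e_0^{(0)}=0$. Unlabeled norms are Euclidean.

### 2.2 Convergence estimate for shared eigenvectors

Suppose that $\Lambda=U\operatorname{diag}(\lambda_\gamma)U^{-1}$ and $\Psi=U\operatorname{diag}(\mu_\gamma)U^{-1}$, and let $\|e\|_U^2=\sum_j\|U^{-1}e_j\|^2$. This is the norm in (1).

If the weights are diagonal in this basis, (2) splits into lower triangular Toeplitz matrices. For a mode $(\lambda,\mu)$ with weights $\omega_1,\dots,\omega_\nu$, the symbol is

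$$
F(w)=\frac{(\lambda-\mu)w}{1-\mu w}\,q(\lambda w),\qquad q(\zeta)=\prod_{i=1}^\nu(1-\omega_i+\omega_i\zeta). \tag{3}
$$

The norm of such a matrix is at most $\max_{|w|=1}|F(w)|$ and tends to this value as $N\to\infty$. The same holds for its powers, with symbols $F^k$, and for matrix-valued symbols.

The factor $1/(1-\mu w)$ is large near one point of the unit circle. We compensate by placing a zero of $q(\lambda w)$ at $w=\bar\mu$. The choice $\omega_1=1/(1-\lambda\bar\mu)$, $\omega_2=\dots=\omega_\nu=1$ gives

$$
F(w)=\lambda^\nu\,\frac{\lambda-\mu}{1-\lambda\bar\mu}\,w^\nu b(w),\qquad b(w)=\frac{w-\bar\mu}{1-\mu w}, \tag{4}
$$

and $|b|=1$ on the unit circle. Accordingly, define

$$
W_\star=U\operatorname{diag}\Big(\frac1{1-\lambda_\gamma\bar\mu_\gamma}\Big)U^{-1},\qquad d(\lambda,\mu)=\frac{|\lambda-\mu|}{|1-\lambda\bar\mu|}.
$$

The function $d$ is the pseudo-hyperbolic distance in the unit disc. For unitary $U$ we have $W_\star=(I-\Lambda\Psi^*)^{-1}$, so no eigenvectors need to be computed.

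We compare this choice with a large class of methods. A *weighted method* produces each new iterate by applying one of the three operations to an earlier iterate, or by taking an affine combination of earlier iterates. Its weights must be diagonal in the basis $U$ and the same at all C-points. They may change between operations and may depend on $N$ and on the data. The class includes polynomial relaxation, damped corrections, and GMRES preconditioned by MGRIT.

**Theorem 1.** *Let $\Lambda$ and $\Psi$ be simultaneously diagonalizable, with $|\lambda_\gamma|,|\mu_\gamma|<1$. For $\nu\ge0$, put*

$$
\rho_\nu=\max_\gamma|\lambda_\gamma|^\nu\,\frac{|\lambda_\gamma-\mu_\gamma|}{|1-\lambda_\gamma\bar\mu_\gamma|}.
$$

*(a) If $\nu\ge1$, $W_1=W_\star$ and $W_2=\dots=W_\nu=I$, then $\|E\|_U\le\rho_\nu<1$ for every $N$.*

*(b) Fix $\nu$, $k$ and $l$. There is an initial error $h$, with $h_0=0$, for which every weighted method using at most $k$ corrections, $k\nu$ forward sweeps and $l$ backward sweeps ends with*

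$$
\|e\|_U\ge(\rho_\nu^k-o(1))\,\|h\|_U\qquad(N\to\infty).
$$

*The term $o(1)$ is uniform over these methods.*

*Proof.* Part (a) follows from (4) and the identity

$$
|1-\lambda\bar\mu|^2-|\lambda-\mu|^2=(1-|\lambda|^2)(1-|\mu|^2). \tag{5}
$$

For (b), restrict to a mode $(\lambda,\mu)$ attaining $\rho_\nu$, and work first on the infinite grid $j\ge0$. Take $h_0=0$ and $h_j=\lambda^{j-1}$ for $j\ge1$. Then $Ah$ is the unit sequence at $j=1$. Define

$$
V_{n,k}=\{x:\ (B^kx)_j=0\text{ for all }j>n+k\}.
$$

These spaces increase with $n$ and $k$. Since $A$ and $B$ commute, $e\in h+V_{n,k}$ implies $Ae\in V_{n+1,k}$. Moreover,

$$
B^{-1}V_{n+1,k}=V_{n,k+1},\qquad S^TV_{n+1,k}\subset V_{n,k}.
$$

The inclusion holds because $(B^kS^Tx)_j=(B^kx)_{j+1}$ for $j\ge k$. Thus a forward sweep raises $n$ by at most one, a correction raises $k$ by at most one, and the other operations raise neither. The final error lies in $h+V_{n,k}$ with $n=k\nu$, whatever the weights are.

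Discarding the entry $e_0$, we obtain

$$
\hat e(w):=\sum_{j\ge1}e_jw^{j-1}=\hat h(w)+\frac{f(w)}{(1-\mu w)^k},\qquad \hat h(w)=\frac1{1-\lambda w},
$$

where $f$ is a polynomial of degree less than $n+k$. Let $\phi=w^nb^k\hat h$. In $L^2$ of the unit circle with normalized measure, $\|\phi\|=\|\hat h\|$. For $0\le i<n+k$,

$$
\Big\langle\phi,\frac{w^i}{(1-\mu w)^k}\Big\rangle=\frac1{2\pi}\int_0^{2\pi}\frac{w^{n+k-i}}{(1-\lambda w)(1-\mu w)^k}\,\mathrm d\theta=0,\qquad w=e^{\mathrm i\theta}.
$$

Cauchy's formula now gives

$$
|\langle\phi,\hat e\rangle|=|\langle\phi,\hat h\rangle|=|\phi(\bar\lambda)|=|\lambda|^nd(\lambda,\mu)^k\|\hat h\|^2.
$$

Hence $\|\hat e\|\ge\rho_\nu^k\|\hat h\|$.

On a finite grid, the entries $1\le j\le N-l$ agree with those produced by the same weights on the infinite grid. So $\|e\|$ is at least the distance from $h$ to $V_{n,k}$ measured on these entries. The space $V_{n,k}$ is finite-dimensional and consists of square-summable sequences. The squared distance is a ratio of Gram determinants, and therefore converges to its infinite-grid value. ∎

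**Remark 1.** Part (b), with $k=\nu=1$, shows that $\rho_1$ is at most the right-hand side of (1) for every $\omega$. Part (b) also shows that no weighted method with $\nu$ forward sweeps and one correction per iteration has a factor below $\rho_\nu$. By (5), a family of problems converges uniformly with $W_\star$ whenever

$$
\frac{|\lambda-\mu|^2}{(1-|\lambda|^2)(1-|\mu|^2)}
$$

is bounded. The size of this bound affects the rate, but no smallness condition is needed.

### 2.3 Convergence estimate without spectral assumptions

For noncommuting propagators, forward sweeps can diverge for every choice of matrix weights (Appendix B). The remedy comes from splitting the optimal sweep in two. With $W=(I-\Lambda\Psi^*)^{-1}$ we have $W=I+\Lambda\Psi^*W$. At the points $j\ge1$, a forward sweep with weight $W$ therefore equals a backward sweep with weight $\Psi^*W$ followed by an unweighted forward sweep. We keep only the backward sweep.

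This can be formulated for the general problem $u_0=g_0$, $u_j=\mathcal F_j(u_{j-1})$. Assume that each $\mathcal F_j$ has Lipschitz constant at most one on the whole spatial vector space, and that the coarse propagators are matrices with $\|\Psi_j\|<1$. Given an iterate $u$ with $u_0=g_0$, solve in parallel

$$
x_{j-1}=u_{j-1}+\Psi_j^*\big(\mathcal F_j(x_{j-1})-u_j\big),\qquad j=1,\dots,N. \tag{6}
$$

Then apply the standard correction,

$$
u_0^+=g_0,\qquad u_j^+=\Psi_ju_{j-1}^++\mathcal F_j(x_{j-1})-\Psi_jx_{j-1}. \tag{7}
$$

The contraction principle shows that (6) has a unique solution. For $\mathcal F_j(x)=\Lambda x+g_j$ and $\Psi_j=\Psi$, it is the backward sweep with weight $\Psi^*W$.

For $\|\Psi\|<1$, put $D=(I-\Psi^*\Psi)^{1/2}$ and $D_*=(I-\Psi\Psi^*)^{1/2}$, and define

$$
\operatorname{in}(x,y)=D^{-1}(x-\Psi^*y),\qquad \operatorname{out}(x,y)=D_*^{-1}(y-\Psi x).
$$

Expanding and using $\Psi D=D_*\Psi$ gives the classical energy balance of the unitary dilation of $\Psi$, together with a formula for $Dx$:

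$$
\|\operatorname{in}(x,y)\|^2-\|\operatorname{out}(x,y)\|^2=\|x\|^2-\|y\|^2, \tag{8}
$$

$$
Dx=\operatorname{in}(x,y)+\Psi^*\operatorname{out}(x,y). \tag{9}
$$

We extend $d$ by

$$
d(\mathcal F,\Psi)=\sup_{x\ne x'}\frac{\|\operatorname{out}(x-x',\mathcal F(x)-\mathcal F(x'))\|}{\|\operatorname{in}(x-x',\mathcal F(x)-\mathcal F(x'))\|}.
$$

By (8), $d(\mathcal F,\Psi)\le1$. If $\mathcal F$ is affine with linear part $\Lambda$, this quantity is

$$
d(\Lambda,\Psi)=\|M_\Psi(\Lambda)\|,\qquad M_\Psi(\Lambda)=D_*^{-1}(\Lambda-\Psi)(I-\Psi^*\Lambda)^{-1}D,
$$

where $M_\Psi$ is Potapov's Möbius map. For unitarily simultaneously diagonalizable matrices it equals $\rho_0$.

A subscript $j$ will indicate that $\Psi_j$ is used. For errors with $e_0=0$, define

$$
\|e\|_\Psi^2=\sum_{j=1}^N\|\operatorname{out}_j(e_{j-1},e_j)\|^2.
$$

If all $\|\Psi_j\|\le\psi<1$, then $(1-\psi)\|e\|\le\|e\|_\Psi\le2(1-\psi^2)^{-1/2}\|e\|$, independently of $N$. Summing (8) yields

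$$
\|e_n\|^2+\sum_{j=1}^n\|\operatorname{in}_j(e_{j-1},e_j)\|^2\le\|e\|_\Psi^2,\qquad n\le N. \tag{10}
$$

**Theorem 2.** *Let the $\mathcal F_j$ be nonexpansive, let $\|\Psi_j\|<1$, and put $\rho=\max_jd(\mathcal F_j,\Psi_j)$. The iteration (6)–(7) satisfies*

$$
\max_j\|e_j^{(k)}\|\le\|e^{(k)}\|_\Psi\le\rho^k\|e^{(0)}\|_\Psi. \tag{11}
$$

*(a) If the $\mathcal F_j$ have Lipschitz constant at most $\theta<1$ and $\|\Psi_j\|\le\psi<1$, then $\rho\le(\theta+\psi)/(1+\theta\psi)<1$.*

*(b) If $\rho<1$, all $\mathcal F_j(0)=0$, and the initial guess comes from coarse time-stepping, then*

$$
\max_j\|e^{(k)}_j\|\le\rho^{k+1}(1-\rho^2)^{-1/2}\|g_0\|.
$$

*(c) Let $\rho<1$. Suppose that (6) is solved only up to a defect $\delta_j$ with $\|D_j^{-1}\delta_j\|\le\varepsilon\|D_{*j}^{-1}r_j\|$, where $r_j=\mathcal F_j(u_{j-1})-u_j$. Then (11) holds with $\rho$ replaced by $\rho\big(1+\varepsilon\frac{1+\rho}{1-\rho}\big)$.*

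*Proof.* Let $u^\star$ be the solution. Put $e=u-u^\star$, $\xi_j=x_{j-1}-u^\star_{j-1}$ and $\eta_j=\mathcal F_j(x_{j-1})-u_j^\star$. Equations (6) and (7) state that

$$
\operatorname{in}_j(\xi_j,\eta_j)=\operatorname{in}_j(e_{j-1},e_j),\qquad
\operatorname{out}_j(e^+_{j-1},e^+_j)=\operatorname{out}_j(\xi_j,\eta_j). \tag{12}
$$

The definition of $\rho$ and (10) give $\|e^+\|_\Psi\le\rho\|e\|_\Psi$. Another use of (10) proves (11).

(a) If $\|\eta\|\le\theta\|\xi\|$, then $\|\operatorname{in}(\xi,\eta)\|^2\le(1+\theta\psi)^2\|\xi\|^2/(1-\psi^2)$. By (8),

$$
\rho^2\le1-\frac{(1-\theta^2)(1-\psi^2)}{(1+\theta\psi)^2}=\Big(\frac{\theta+\psi}{1+\theta\psi}\Big)^2.
$$

(b) Here $\|e^{(0)}\|_\Psi^2=\sum_j\|\operatorname{out}_j(u^\star_{j-1},u^\star_j)\|^2$. By (8) and the definition of $\rho$ with $x'=0$, the $j$th term is at most

$$
\frac{\rho^2}{1-\rho^2}\big(\|u^\star_{j-1}\|^2-\|u_j^\star\|^2\big).
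$$

The sum telescopes, and (11) applies.

(c) The defect adds $D_j^{-1}\delta_j$ to the first identity in (12). To estimate it, let $\eta'=\mathcal F_j(u_{j-1})-u_j^\star$. Then

$$
D_{*j}^{-1}r_j=\operatorname{out}_j(e_{j-1},\eta')-\operatorname{out}_j(e_{j-1},e_j).
$$

By (9) and the definition of $\rho$, the first term has norm at most $\frac\rho{1-\rho}\|D_je_{j-1}\|$. By (9) and (10), $\sum_j\|D_je_{j-1}\|^2\le4\|e\|_\Psi^2$. Therefore

$$
\Big(\sum_j\|D_{*j}^{-1}r_j\|^2\Big)^{1/2}\le\frac{1+\rho}{1-\rho}\,\|e\|_\Psi,
$$

and the claim follows from the triangle inequality. ∎

**Remark 2.** The bound in (a) is crude, and serves only to show that convergence needs no accuracy from $\Psi_j$. The rate is governed by $d$, which can stay away from one while $\theta,\psi\to1$.

**Remark 3.** Unlike a scalar weight, (6) is not free. It is a spatial solve on each coarse interval, although the sequential part of the algorithm is unchanged. Part (c) shows that a fixed relative tolerance in the stated norms suffices. For an $s$-stage Runge–Kutta scheme and a Hermitian or skew-Hermitian spatial matrix, $W_\star$ is a rational function of that matrix of degree at most $s(m+1)$.

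## 3 Evaluating the Bound for Runge–Kutta Schemes

Consider $u'+\mathcal Lu=f$, and let $L=\delta_T\mathcal L$, where $\delta_T$ is the coarse step. We use one A-stable scheme on both levels, with $m\ge2$. Its stability function $R$ is real and rational, satisfies $|R(z)|\le1$ for $\operatorname{Re}z\ge0$, and has the expansion

$$
R(z)=e^{-z}\big(1+cz^{p+1}+O(z^{p+2})\big),\qquad c\ne0,\quad p\ge1. \tag{13}
$$

Put $\mu(z)=R(z)$, $\lambda(z)=R(z/m)^m$ and $d(z)=d(\lambda(z),\mu(z))$. Then $\Psi=\mu(L)$ and $\Lambda=\lambda(L)$.

We study two classes of matrices, of arbitrary size and not necessarily diagonalizable:

- The *accretive* class $\mathcal A$ consists of the invertible $L$ with $L+L^*\ge0$. It includes invertible skew-Hermitian matrices.
- The *sectorial* class $\mathcal S_\tau$ consists of $L=H+\mathrm iK$, with $H$ and $K$ Hermitian, $H>0$, and $-\tau H\le K\le\tau H$.

For a fixed accretive matrix, invertibility is only a convenience. Its kernel is a reducing subspace on which $\Lambda=\Psi=I$, so the correction is exact there with zero relaxation weight.

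We use three standard facts.

1. Every contraction $C$ has a unitary dilation $\tilde C$ on a larger Hilbert space, meaning that $C^n$ is the compression of $\tilde C^n$ for all $n\ge0$. This implies von Neumann's inequality [15].
2. On the matrices of norm less than one, $\operatorname{artanh}d$ is a metric, namely the Carathéodory distance [14].
3. If $X(t)$ is holomorphic for $|t|<1$, with $\|X(t)\|\le1$ and $\|X(0)\|<1$, then

$$
d(X(t),X(0))\le|t|. \tag{14}
$$

The last fact is the Schwarz lemma applied to $M_{X(0)}(X(t))$, which has norm at most one by (8).

**Theorem 3.** *Let $R$ and $m$ be as above.*

*(a) Suppose that $|R(\mathrm iy)|<1$ for all real $y\ne0$ and that $|R(\infty)|<1$. Every $L\in\mathcal A$ satisfies $\|\Psi\|<1$ and*

$$
d(\Lambda,\Psi)\le\rho_{\mathcal A}:=\sup_{y\ne0}d(\mathrm iy).
$$

*Moreover, $\rho_{\mathcal A}<1$ if and only if $p$ is odd.*

*(b) The $s$-stage Radau IIA scheme, with $p=2s-1$, satisfies the assumptions of (a), and*

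$$
\rho_{\mathcal A}=\frac{m^p-1}{m^p+1}.
$$

*(c) Unless $R(\infty)=-1$ and $m$ is even, $\rho_{\mathcal S}:=\sup_{x>0}d(x)<1$. In that case every $L\in\mathcal S_\tau$ satisfies $\|\Psi\|<1$ and*

$$
d(\Lambda,\Psi)\le\tanh\Big(\frac{\pi\tau}2+\operatorname{artanh}\rho_{\mathcal S}\Big)<1.
$$

*(d) Consider weighted methods with one correction and a fixed number $\nu$ of forward sweeps per iteration. Their worst-case factor over the scalar problems in the respective class is at least $(m^p-1)/(m^p+1)$ in (b). It is at least one for even $p$ in (a), and at least one in the exceptional case of (c).*

By Theorem 2, the upper bounds are contraction factors of (6)–(7). They remain valid if $L$ changes arbitrarily within its class from one coarse interval to the next.

*Proof.* (a) The Cayley transform $(I-L)(I+L)^{-1}$ is a contraction. Transfer the spectral measure of its unitary dilation to a spectral measure $\mathcal E$ on $\Gamma=\mathrm i\mathbb R\cup\{\infty\}$. For bounded Borel functions $g$, let $T(g)$ be the compression of $\int_\Gamma g\,\mathrm d\mathcal E$. Then $\|T(g)\|\le\sup|g|$, and $T(f)=f(L)$ for rational $f$ bounded on the closed right half-plane.

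Suppose that $\|\Psi x\|=\|x\|$. Since $|\mu|<1$ on $\Gamma\setminus\{0\}$, we must have $x=\mathcal E(\{0\})x$. Hence $(I+L)^{-1}x=x$, and so $x=0$. This proves $\|\Psi\|<1$.

From (13),

$$
e^{\mathrm iy}\mu(\mathrm iy)=1+c(\mathrm iy)^{p+1}+O(y^{p+2}),\qquad
e^{\mathrm iy}\lambda(\mathrm iy)=1+m^{-p}c(\mathrm iy)^{p+1}+O(y^{p+2}).
$$

It follows that

$$
\lim_{y\to0}d(\mathrm iy)=
\begin{cases}(m^p-1)/(m^p+1),&p\text{ odd},\\ 1,&p\text{ even}.\end{cases} \tag{15}
$$

On $\Gamma\setminus\{0\}$, including at $\infty$, the function $d$ is continuous and less than one. Thus $\rho_{\mathcal A}<1$ exactly when $p$ is odd.

The bound on $d(\Lambda,\Psi)$ is trivial if $\rho_{\mathcal A}=1$. Otherwise, define on $\Gamma$

$$
\kappa=\frac1{\rho_{\mathcal A}}\,\frac{\lambda-\mu}{1-\bar\mu\lambda},\qquad g_t=\frac{\mu+t\kappa}{1+t\bar\mu\kappa},\qquad |t|<1,
$$

with $\kappa(0)=0$. We have $|\kappa|\le1$ and $|g_t|\le1$, and $t\mapsto g_t$ is holomorphic in the supremum norm. Also $g_0=\mu$ and $g_{\rho_{\mathcal A}}=\lambda$. Applying (14) to $X(t)=T(g_t)$ proves the bound.

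(b) Appendix A proves $d(\mathrm iy)\le(m^p-1)/(m^p+1)$ for all $y\neq0$. Equality of the supremum follows from (15).

(c) By the maximum principle, $d(x)<1$ for $0<x<\infty$. By (13), $d(x)\to0$ as $x\to0$. If $|R(\infty)|<1$, the limit at infinity is also less than one.

Now let $R(\infty)=\sigma=\pm1$. Then $R(z)=\sigma(1-a/z+O(z^{-2}))$ with $a>0$. Indeed, a negative $a$, or a leading term of higher order, would give $|R|>1$ along some ray in the right half-plane. Consequently

$$
\lambda(x)=\sigma^m\big(1-m^2a/x+O(x^{-2})\big).
$$

If $\sigma^m=\sigma$, then $d(x)\to(m^2-1)/(m^2+1)$. In the exceptional case, $\lambda\to1$ and $\mu\to-1$, so $d(x)\to1$.

It remains to pass from $H$ to $L$, and we may assume $\tau>0$. Put

$$
L(t)=H+\zeta(t)K,\qquad \zeta(t)=\frac{4\mathrm i}{\pi\tau}\operatorname{artanh}t,\qquad|t|<1.
$$

Since $|\operatorname{Re}\zeta(t)|<1/\tau$, the Hermitian part of $L(t)$ is positive definite. Its Cayley transform is then a strict contraction, and von Neumann's inequality gives $\|f(L(t))\|<1$ for $f=\lambda,\mu$. We have $L(0)=H$ and $L(\tanh(\pi\tau/4))=L$. By (14),

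$$
\operatorname{artanh}d(f(L),f(H))\le\pi\tau/4.
$$

Unitary diagonalization gives $d(\lambda(H),\mu(H))\le\rho_{\mathcal S}$. The triangle inequality completes the proof.

(d) Apply Theorem 1(b) to $L=\mathrm iy$ with $y\to0$, or to $L=x$ with $x\to\infty$. In both limits $|\lambda|^\nu\to1$, and the limits of $d$ were computed above. ∎

**Remark 4.** For $m=2$, the factor in (b) is $1/3$ for backward Euler and $7/9$ for the third-order scheme. It approaches one quickly as $m$ or $p$ grows, so (b) alone does not give parallel speedup for hyperbolic problems. Part (d) shows that this limitation cannot be removed within the class of weighted methods. The smooth modes responsible for it are those studied for unweighted relaxation in [9].

## 4 Results for Scalar Weights

We now return to the algorithm of [1], with the same scalar weights $\omega_1,\dots,\omega_\nu$ in every iteration. Its factor on a single mode is $\max_{|w|=1}|F(w)|$, with $F$ given by (3).

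### 4.1 Imaginary spatial eigenvalues

Scalar weights cannot reproduce Theorem 3(b), even for backward Euler.

**Proposition 4.** *Fix $\nu$ and a Radau IIA scheme. For any scalar weights, the supremum of the factor over $L=\mathrm iy$, $y\ne0$, is at least $1-m^{-p}$. There is also an $m_0$, depending only on $\nu$ and the scheme, such that for $m\ge m_0$ this supremum exceeds one for all scalar weights.*

*Proof.* Take $w=\bar\mu/|\mu|$ and let $y\to0$. Then $q(\lambda w)\to1$ and $|\lambda-\mu|/(1-|\mu|)\to1-m^{-p}$. This proves the first claim.

Suppose that the second claim fails along a sequence $m\to\infty$, with polynomials $q_m$. The inequality $|F|\le1$ at $y=1$ bounds their coefficients, so a subsequence converges to some $q$ with $q(1)=1$. In the limit $\lambda=e^{-\mathrm iy}$. Put $\sigma=\mu/\lambda$ and $\zeta=\lambda w$. For every $y\ne0$, the function

$$
G(\zeta)=\frac{(1-\sigma)\,\zeta\,q(\zeta)}{1-\sigma\zeta}
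$$

has modulus at most one on the unit circle, and $G(1)=1$. Hence $G'(1)=q'(1)+1/(1-\sigma)$ is real, so $\operatorname{Im}(1-\sigma)^{-1}$ is independent of $y$.

However, (18) in Appendix A gives

$$
\log\sigma=-c_1y^{2s}\big(1-\mathrm ic_2y+O(y^2)\big),\qquad c_1,c_2>0.
$$

Thus $\operatorname{Im}(1-\sigma)^{-1}\sim(c_2/c_1)y^{1-2s}$ is unbounded as $y\to0$, a contradiction. ∎

### 4.2 Positive spatial eigenvalues

For backward Euler and $L=x>0$, the ratio of the optimal to the unweighted factor is

$$
\frac{1-\mu}{1-\lambda\mu}=\frac{x}{1+x-\lambda}\ge\frac12,
$$

because $\lambda\ge1-x$. Weighting can therefore at most halve the factor.

For $m=2$ and $\nu=1$, the worst-case unweighted and optimal factors are, respectively,

$$
\max_{x>0}\frac{4x}{(2+x)^4}=\frac{27}{512},\qquad
\max_{x>0}\frac{4x}{(2+x)^2(8+5x+x^2)}>0.0322.
$$

The inequality follows by taking $x=0.8$. The worst-case iteration count, which is inversely proportional to the absolute logarithm of the factor, can thus fall by less than 15%. This is consistent with the savings reported for the two-level heat equation in [1].

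With many sweeps, a single non-unit scalar weight obtains much of the possible gain.

**Proposition 5.** *Let $R$ be as in Section 3, with $|R(\infty)|<1$. Put $C_0=|c|(1-m^{-p})(p/e)^p$. As $\nu\to\infty$, the worst-case factors over $L=x>0$ are asymptotic to*

- *$C_0\nu^{-p}$ for unweighted relaxation;*
- *$\frac12C_0\nu^{-p}$ for the optimal weights of Theorem 1;*
- *$\frac1{2e}(1+1/p)^{p+1}C_0\nu^{-p}$ for the scalar weights $\omega_1=\nu/(2p)$, $\omega_2=\dots=\omega_\nu=1$.*

*Proof.* In the third case, $|F|^2$ is a fractional linear function of $\operatorname{Re}w$, so its maximum on the unit circle occurs at $w=\pm1$.

For $x\ge\epsilon$, both $|\lambda|$ and $|\mu|$ are bounded away from one, and all three factors are exponentially small in $\nu$. For $x<\epsilon$, put $x=\xi/\nu$ and $C=|c|(1-m^{-p})$. By (13), the three factors multiplied by $\nu^p$ converge locally uniformly in $\xi$ to

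$$
C\xi^pe^{-\xi},\qquad \tfrac12C\xi^pe^{-\xi},\qquad \frac{C}{2p}\,\xi^pe^{-\xi}\max(|2p-\xi|,\xi).
$$

For small $\epsilon$ and $\nu\ge2$, they are dominated by a constant times $(\xi^p+\xi^{p+1})e^{-\xi/4}$. Hence their suprema converge too.

The first two limits are maximal at $\xi=p$. For the third, $\max(|2p-\xi|,\xi)=\xi$ when $\xi\ge p$. When $\xi=p-t$ with $0\le t<p$, the inequality $\log\frac{p+t}{p-t}\ge2t/p$ gives

$$
(p-t)^p(p+t)e^{t-p}\le(p+t)^{p+1}e^{-p-t}.
$$

The maximum is therefore attained at $\xi=p+1$, which gives the stated constant. ∎

The last constant is at most $2/e$ times the unweighted one, and the ratio tends to the optimal value $1/2$ as $p\to\infty$.

## 5 Conclusions

For strictly stable propagators with shared eigenvectors, the best factor of a weighted method with $\nu\ge1$ forward sweeps per correction is $\max|\lambda|^\nu d(\lambda,\mu)$. One explicit matrix weight attains it. The backward form of that weight extends convergence to noncommuting and nonlinear strictly contractive problems with linear coarse propagators. For Radau IIA schemes on accretive problems, it gives the optimal factor at every order.

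The analysis is two-level, and the lower bounds do not cover weights that vary in time or mix eigenvectors. We have not measured run times. Whether the improved factor pays for the additional spatial solve will depend on the application.

## Appendix A. Bound for Radau IIA

We join the coarse and fine eigenvalues by a curve, obtained by varying the number of steps continuously, and estimate its hyperbolic length.

The Radau IIA scheme is A-stable, and $R=P/Q$ is the $(s-1,s)$ Padé approximant of $e^{-z}$ [16]. Explicitly,

$$
Q(z)=\sum_{l=0}^sq_lz^l,\qquad P(-z)=\sum_{l=0}^{s}\Big(1-\frac ls\Big)q_lz^l,\qquad q_0=1,\qquad \frac{q_l}{q_{l-1}}=\frac{s-l+1}{l(2s-l)}.
$$

Comparing coefficients gives

$$
zQ'(z)=sQ(z)-sP(-z),\qquad zP'(z)=(s-z)P(z)-sQ(-z). \tag{16}
$$

From now on $z=\mathrm iy$. By symmetry we may take $y>0$. Write $\vartheta=y\,\mathrm d/\mathrm dy$ and $Z(y)=P(\mathrm iy)Q(\mathrm iy)=X(y)+\mathrm iY(y)$. Then (16) implies

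$$
\vartheta|P|^2=2s(|P|^2-X),\qquad \vartheta|Q|^2=2s(|Q|^2-X),
$$

$$
\vartheta X=2sX+yY-s(|P|^2+|Q|^2),\qquad \vartheta Y=2sY-yX.
$$

Subtracting the first two identities shows that $|Q|^2-|P|^2=q_s^2y^{2s}$. Together with $R(\infty)=0$, this verifies the assumptions of Theorem 3(a).

**Positivity of the coefficients.** Write

$$
X=\sum_{l<s}X_ly^{2l},\qquad Y=\sum_{l<s}Y_ly^{2l+1},\qquad |P|^2=\sum_{l<s}\beta_ly^{2l}.
$$

The identities for $|P|^2$, $Y$ and $X$ give, in turn,

$$
\beta_l=\frac{sX_l}{s-l},\qquad Y_l=\frac{X_l}{2s-2l-1},\qquad Y_{l-1}=\frac{2l(2s-l)}{s-l}X_l,
$$

where the last holds for $1\le l<s$. Since $X_0=1$, all $X_l$ and $Y_l$ are positive. In particular, $Z$ does not vanish.

Every monomial in $X$ or $Y$ has degree $i\le p$, and $0\le t^i-t^p\le(1-t^p)t^i$ for $0\le t\le1$. Applying this to the real and imaginary parts separately yields

$$
|Z(ty)-t^pZ(y)|\le(1-t^p)\,|Z(ty)|. \tag{17}
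$$

**The logarithmic error.** Let $\ell(y)=\log R(\mathrm iy)+\mathrm iy$ be the continuous branch with $\ell(0)=0$. By (16),

$$
\vartheta\ell(y)=-\frac{sq_s^2y^{2s}}{Z(y)},\qquad \ell(y)=-sq_s^2y^{2s}\int_0^1\frac{t^p}{Z(ty)}\,\mathrm dt. \tag{18}
$$

Consequently,

$$
\ell-\vartheta\ell=\frac{sq_s^2y^{2s}}{Z(y)}\int_0^1\frac{Z(ty)-t^pZ(y)}{Z(ty)}\,\mathrm dt.
$$

Put $\alpha(y)=-\log|R(\mathrm iy)|>0$. Using (17) and $\int_0^1(1-t^p)\,\mathrm dt=p/(2s)$, we obtain

$$
|\ell-\vartheta\ell|\le\frac p2\,\frac{|Q|^2-|P|^2}{|P||Q|}=p\sinh\alpha. \tag{19}
$$

**Length of the curve.** For real $n\in[1,m]$, let $\zeta(n)=\exp(n\ell(y/n))$. This curve joins $e^{\mathrm iy}\mu(\mathrm iy)$ to $e^{\mathrm iy}\lambda(\mathrm iy)$ inside the unit disc. With $\ell$, $\vartheta\ell$ and $\alpha$ evaluated at $y/n$, (19) gives

$$
\frac{|\zeta'(n)|}{1-|\zeta(n)|^2}=\frac{|\ell-\vartheta\ell|}{2\sinh(n\alpha)}\le\frac{p\sinh\alpha}{2\sinh(n\alpha)}\le\frac p{2n}.
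$$

The distance $\operatorname{artanh}d$ is invariant under rotations and has length element $|\mathrm d\zeta|/(1-|\zeta|^2)$. Integration gives $\operatorname{artanh}d(\mathrm iy)\le\frac p2\log m$, that is,

$$
d(\mathrm iy)\le\frac{m^p-1}{m^p+1}.\qquad∎
$$

## Appendix B. Forward Sweeps with Noncommuting Propagators

Fix $\nu\ge1$, put $n=\nu+1$, and let $v_1,\dots,v_n$ be an orthonormal basis. For $0<t<1$, define

$$
\Psi v_i=tv_{i+1}\quad(i<n),\qquad \Psi v_n=tv_1,\qquad \Lambda=\Psi-2t\,v_1v_n^*.
$$

Both matrices are $t$ times a unitary matrix, so Theorem 2(a) gives convergence of (6)–(7). We show that (2) has factor greater than one for all matrices $W_1,\dots,W_\nu$ if $t^n>1/3$.

The symbols are $A(w)=I-w\Lambda$ and $B(w)=I-w\Psi$. The relaxation has symbol $I-J(w)A(w)$, where $J$ is a matrix polynomial of degree less than $\nu$. Summing the Neumann series of $B^{-1}$ gives

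$$
(B-A)B^{-1}v_1=g(w)v_1,\qquad g(w)=-\frac{2(tw)^n}{1-(tw)^n}.
$$

Hence $AB^{-1}v_1=(1-g)v_1$. It follows that $v_1$ is an eigenvector of $BEB^{-1}=(B-A)(I-JA)B^{-1}$, with eigenvalue

$$
f(w)=g(w)+2tw\,\big(v_n^*J(w)v_1\big)\big(1-g(w)\big).
$$

On the $n$th roots of unity, $g$ is constant. The polynomial $w\,v_n^*J(w)v_1$ has mean zero over these points, since its degree is less than $n$ and it vanishes at zero. The mean of $f$ is therefore $g(1)$, and $|f(w)|\ge2t^n/(1-t^n)$ at one of them. Thus

$$
\sup_N\|E^k\|\ge\Big(\frac{2t^n}{1-t^n}\Big)^k\qquad\text{for all }k,
$$

and the base exceeds one when $t^n>1/3$. ∎
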